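# Retraining as Evidence: $s+2$ Moments Correct $s$ Biased Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on overlapping sources can reveal a population's positive-label rate even when $s$ of the sources select their labels. For a single batch of models, Anonymous (2026) showed that recovery is possible exactly when the expected outputs determine the rate. We extend this characterization to any number of independently retrained batches, for every configuration of sources. Suppose there are $R$ batches, $m$ labels per source, $n$ synthetic labels per student, and $k$ unbiased labels. The minimax risk vanishes if and only if $k+R\min\{m,n\}^{d}m^{2-2d}\to\infty$, where $d$ is the lowest order of observable moments that determines the rate. The earlier condition is the case $d=1$. We also determine the risk, up to constant factors in the risk and the budgets. When there are more than $2s$ sources and $n\ge s+2$, we prove that $d\le s+2$ however the models overlap, and every order up to $s+2$ occurs. With fitted probabilities observed and no unbiased labels, the hardest such collections have risk of order $\min\{1,(m^s/R)^{1/(s+2)}\}$. More training data per source can therefore make recovery harder.

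## 1 Introduction

Training a model twice on fresh data gives two different models, and their difference carries information about the sources. This information matters most when the average output is misleading.

Anonymous (2026) studies such a situation. Several models pool labels from overlapping sources, at most $s$ of which are biased, and a learner wants the positive-label rate before selection. The main theorem there is a dichotomy for one batch of models. If a linear separation condition holds, the risk is parametric, and otherwise it stays bounded away from zero. That paper also shows that retraining can help in certain two-task collections with one positively biased source. It does not characterize retraining in the setting of its main theorem. We ask: *for an arbitrary collection, how much retraining is necessary and sufficient?*

Take three sources, at most one of them biased, and two models trained on $\{1,2\}$ and $\{1,3\}$. Compare the source rates
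$$(\tfrac12-t,\ \tfrac12+t,\ \tfrac12+t)\qquad\text{and}\qquad(\tfrac12+t,\ \tfrac12-t,\ \tfrac12-t).$$
The population rates are $\frac12+t$ and $\frac12-t$, but the outputs have the same means and covariances. The settings first differ in skewness, which fades as the number $m$ of labels per source grows. We will see that $R$ batches give minimax risk of order $\min\{1,m/R\}$. Adding a model trained on $\{2,3\}$ changes this to $1/(Rm)$.

The example is one level of a hierarchy, which we describe in three steps.

- **When recovery is possible.** We give a necessary and sufficient condition, with two-sided risk bounds, for every collection and all four sample budgets. With one batch it yields Theorems 1 and 4 of Anonymous (2026), without their requirement that $m$ be large.
- **How many moments are needed.** If the rate is identifiable at all, moments of order at most $s+2$ determine it. The bound is sharp and does not depend on the number of sources or models.
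- **How fast the risk decreases.** We give closed-form rates for two broad classes of collections, for the worst collection, and for every collection when $m$ is bounded.

## 2 Problem Setup

We use the single-task model of Anonymous (2026). The population rate is $\theta\in[1/4,3/4]$. Source $a\in[A]$ produces positive labels with probability $q_a$, where
$$\operatorname{logit}q_a=\operatorname{logit}\theta+b_a,\qquad \|b\|_0\le s,\qquad\|b\|_\infty\le B .$$
Here $s\ge1$ and $B>0$ are known, and $\eta=(\theta,b)$ is unknown. All rates lie in $[\epsilon,1-\epsilon]$ for some $\epsilon=\epsilon(B)>0$.

The matrix $C\in\{0,1\}^{L\times A}$ records which sources each of $L$ models uses. Its columns are $c_a$, its row sums are $J_i\ge1$, and $D=\sum_iJ_i$. Unused sources do not affect the problem, so we assume every $c_a\neq0$. Let
$$X=CY,\qquad Y_a\sim\operatorname{Ber}(q_a)\text{ independently}.$$
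In one batch, the vector $S$ of pooled positive counts is a sum of $m$ independent copies of $X$. Model $i$ fits the probability $P_i=(S_i+1)/m_i$, where $m_i=J_im+2$. The learner sees student counts $Z_i\sim\operatorname{Bin}(n,P_i)$, independent given $P$. When $n=\infty$, it sees $P$ itself.

The learner receives $R\ge1$ independent batches and $k\ge0$ independent $\operatorname{Ber}(\theta)$ labels. Its minimax risk is
$$\mathcal R=\mathcal R_C(m,n;R,k)=\inf_{\widehat\theta}\sup_\eta\mathbb E_\eta(\widehat\theta-\theta)^2 .$$

Put $W_{ia}=C_{ia}/J_i$. The separation condition of Anonymous (2026), written $\kappa_s>0$, says that $\mathbf 1$ is not a linear combination of $2s$ or fewer columns of $W$. Their main theorem concerns $R=1$ and $k=0$. It gives $\mathcal R\asymp m^{-1}+n^{-1}$ if $\kappa_s>0$, and $\mathcal R\asymp1$ for large $m$ otherwise.

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $C,s,B$. They do not depend on $m,n,R,k$ or on the unknown parameters.

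## 3 Conditions for Consistent Recovery

### 3.1 The recovery order

A student with $n$ labels reveals powers of its teacher's probability only up to the $n$th. We therefore call a multi-index $\alpha\in\mathbb Z_{\ge0}^L$ *visible* if $\max_i\alpha_i\le n$. For a pair of parameters $\eta,\eta'$, define
$$h=|\theta-\theta'|,\qquad \delta_j=\max_{\alpha\text{ visible},\ |\alpha|\le j}\big|\mathbb E_\eta X^\alpha-\mathbb E_{\eta'}X^\alpha\big| .$$
The *recovery order* $d_n$ is the least $j$ such that $\delta_j=0$ implies $h=0$. If there is no such $j$, then $d_n=\infty$. The order does not depend on $m$, $R$, or $k$.

One batch measures moments of order $j$ with precision
$$w_j=N^jm^{2-2j},\qquad N=\min\{m,n\}.$$
Thus $w_1=N$ and $1\ge w_2\ge w_3\ge\cdots$. We set $w_\infty=0$. Finally, let
$$\rho^2=\sum_{j=1}^Dw_j\delta_j^2,\qquad \Psi(R,k)=\sup_{\eta,\eta'}\ h^2\exp(-R\rho^2-kh^2).$$

**Theorem 1** (Recovery under arbitrary budgets)**.** *For every $C$, $s$, and $B$:*

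*(a) Along any sequence of budgets $(m,n,R,k)$,*
$$\mathcal R\to0\quad\Longleftrightarrow\quad k+R\,w_{d_n}\to\infty .$$

*(b) There is a constant $K$ such that, for all budgets,*
$$K^{-1}\Psi(KR,Kk)\le\mathcal R\le K\,\Psi(R/K,k/K).$$

*(c) The order is $d_n=1$ exactly when $\kappa_s>0$. In that case $\mathcal R\asymp(RN+k)^{-1}$. Otherwise $\mathcal R\gtrsim(1+k+\sqrt{Rw_2}+Rw_3)^{-1}$.*

With $R=1$ and $k=0$, only $w_1$ can diverge, which explains the single-batch dichotomy. With more batches, the collections that fail the separation condition behave differently from one another. For $n=\infty$ and $k=0$, order two requires only $R\to\infty$, whereas order $d\ge3$ requires $R/m^{d-2}\to\infty$.

The lower bound rests on the inequality $H^2\lesssim\rho^2$ for the Hellinger distance between two batch laws (Appendix A). The upper bound fits $\eta$ to unbiased cumulant estimates (Appendix B).

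### 3.2 Moments of order $s+2$ suffice

The recovery order is defined by polynomial equations whose number and degree grow with the collection. It is nevertheless controlled by the number of biased sources alone.

**Theorem 2** (The range of recovery orders)**.**

*(a) If $A\le2s$, then $d_n=\infty$ and $\mathcal R\asymp(1+k)^{-1}$.*

*(b) If $A>2s$ and $n\ge s+2$, then $d_n=d_\infty\le s+2$. Moreover, $\delta_D\lesssim\delta_{s+2}$ for all pairs, so the sum defining $\rho^2$ may be stopped at $j=s+2$.*

*(c) Each of $1,\dots,s+2$ is the order $d_\infty$ of some collection. A single model pooling more than $2s$ sources has $d_\infty=s+2$, and has $d_n=\infty$ for $n\le s+1$.*

For $n=\infty$, the condition $R/m^s\to\infty$ thus suffices for every identifiable collection, and it is necessary for some. Likewise, $s+2$ synthetic labels per student always preserve identifiability, while $s+1$ may destroy it.

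For one model, the bound comes from real-rootedness. The source rates are the roots of a polynomial with a high-multiplicity root at $\theta$, and $s+2$ power sums determine such a polynomial among all real-rooted ones. For several models, we must also exclude rearrangements of the rates that no individual model detects. A rearrangement hidden from all intersections of fewer than $r$ models needs exponentially many biased sources in $r$. Too few free values then remain to cancel the cumulants of orders $r,\dots,s+2$ (Appendix C).

## 4 Explicit Rates for Retraining, Unbiased Labels, and Students

A *group* consists of all sources with a given column $c$, and $g_c$ denotes its size. When $A>2s$, define the *group index*
$$\ell=\max\Big\{j\ge1:\ \sum_c\min\{g_c,\varphi_j\}\le2s\Big\},\qquad \varphi_1=0,\quad\varphi_2=1,\quad\varphi_j=2j-4\ \ (j\ge3).$$
The sum exceeds $2s$ at $j=s+3$, so $\ell\le s+2$. The number $\varphi_j$ counts the biased sources, across two settings, needed to hide a change in $\theta$ from the first $j-1$ moments of a large group.

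A *reflection* is a vector $y$ with $Cy=0$ and
$$\#\{a:y_a=0\}+2\,\#\{a:y_a\notin\{0,1\}\}\le2s .$$

**Theorem 3** (Closed-form risk)**.** *Let $A>2s$ and $n\ge s+2$. Every collection satisfies*
$$\frac1{1+k+(Rw_\ell)^{1/\ell}}\ \lesssim\ \mathcal R\ \lesssim\ \frac1{1+k+(Rw_{s+2})^{1/\ell}}. \tag{1}$$
*For the collections in Table 1, $\mathcal R\asymp(1+k+M)^{-1}$ uniformly in the budgets.*

Table 1: **Recovery order and effective number $M$ of unbiased labels.**

| Collection | Order | $M$ | $M$ when $n=\infty$ |
|---|---|---|---|
| Distinct columns linearly independent | $\ell$ | $(Rw_\ell)^{1/\ell}$ | $(R/m^{\ell-2})^{1/\ell}$ |
| The $A$ matrices $c_ac_a^\top$ linearly independent, $\kappa_s=0$, no reflection | $2$ | $\sqrt{Rw_2}+Rw_3$ | $\sqrt R+R/m$ |
| The $A$ matrices $c_ac_a^\top$ linearly independent, a reflection exists | $3$ | $Rw_3$ | $R/m$ |

The first row includes all collections of models with disjoint sources. The other rows cover collections in which the output covariances determine each source's variance. The example of Section 1 belongs to the last row, with reflection $(-1,1,1)$.

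Two consequences apply to every collection in Theorem 3. First, when $m$ is bounded, the two sides of (1) agree:
$$\mathcal R\asymp(k+R^{1/\ell})^{-1},$$
with constants that also depend on the bound for $m$. The retraining exponent depends on the records only through the group sizes. Second, since $\ell\le s+2$,
$$\mathcal R\lesssim\big(1+k+(Rw_{s+2})^{1/(s+2)}\big)^{-1},$$
and a single model pooling all sources attains this order.

The same tools show that the bound $\min\{1,(1+m/n)/\sqrt R\}$ for students, proved as an upper bound in Proposition D.2 of Anonymous (2026), is optimal (Appendix D.3).

## 5 Related Work

The model, the single-batch dichotomy, and the idea of using variation across retrained batches come from Anonymous (2026), whose separation condition builds on Fawzi et al. (2014). In a two-task model, that paper obtains the rate $R^{-1/2}$ for one target model. It also gives an example with rate $R^{-1}$ at $m=1$, whose target models are those of our introduction. Kotekal & Gao (2024) estimate a common location under sparse mean shifts when every coordinate is observed separately.

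The closest work on aggregated counts is Liu & Chen (2026). For marginal tables computed from a batch of $m$ rows, they prove a two-sided distance comparison with weights $m^{2-j}$. They deduce thresholds of the form $Rm^{2-j}\to\infty$ for causal discovery, where $j$ is a set-cover number. The case $n=\infty$ of our Proposition A.1 is the analogue for pooled counts, and we claim no novelty for those weights. Its proof uses the same two devices as theirs: extracting fair coins, and Krawtchouk orthogonality (see also Roos, 2000). To our knowledge, the weights for students, the bound $s+2$, and the rates of Theorem 3 are new.

Moment orders also govern rates for mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020) and multi-reference alignment (Bandeira et al., 2020). Network tomography identifies flows from cumulants of aggregates (Singhal & Michailidis, 2007). Our $\Psi$ is a form of the modulus of continuity of Donoho & Liu (1991). The proof of Theorem 2 uses an inequality of Gopalan & Yehudayoff (2014) and Tao (2023), and a support bound of Kahle (2010). Riener & Schabert (2022) study the geometry of real-rooted polynomials with prescribed coefficients.

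## 6 Discussion and Conclusion

A collection that fails the separation condition remains usable whenever most of its sources are unbiased. Its recovery order sets the price in retraining. From order three onward, that price increases with the size of the training sets.

Our constants depend on the collection. Outside the cases solved in closed form, Theorem 1(b) leaves a finite-dimensional optimization, and it determines the risk only up to a rescaling of $R$ and $k$. We do not know a combinatorial formula for $d_n$ that covers all collections, and we make no claim that the estimator is computationally efficient.

## Guide to the Appendix

Appendix A bounds the information in one batch, and Appendix B deduces Theorem 1. Appendix C proves Theorem 2(a,b). Appendix D proves Theorems 3 and 2(c).

**Notation.** Primes on $\theta,q,b$ and on quantities derived from them refer to $\eta'$. We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The group with column $c$ is $G_c$, and
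$$\Delta_j=\max_c\max_{0\le i\le j}\Big|\sum_{a\in G_c}\big(q_a^i-(q'_a)^i\big)\Big| .$$
Newton's identities express the first $j$ power sums and the first $j$ elementary symmetric polynomials as polynomials in each other. On bounded sets, their differences are therefore comparable.

## A The Information in One Batch

### A.1 Moments and cumulants

If $\alpha_i>J_i$, then on $\{0,\dots,J_i\}$ the power $x_i^{\alpha_i}$ equals an interpolating polynomial of degree at most $J_i$, with coefficients $O(J_i^{\alpha_i})$. This substitution preserves visibility. Hence
$$\delta_j\lesssim D^j\delta_D\quad\text{uniformly in }j. \tag{A.1}$$
In particular, a finite $d_n$ is at most $D$.

Let $\lambda_j(v)$ be the $j$th cumulant of $\operatorname{Ber}(v)$. Then $\lambda_1=v$ and $\lambda_{j+1}=v(1-v)\lambda_j'$. So $\lambda_1,\dots,\lambda_j$ form a basis of the polynomials of degree at most $j$ that vanish at zero. The joint cumulants of $X$ are
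$$\Lambda_\alpha=\sum_ac_a^\alpha\,\lambda_{|\alpha|}(q_a). \tag{A.2}$$
The moment with index $\alpha$ is a polynomial in the cumulants with indices $\beta\le\alpha$, and conversely. For each fixed $j$, this gives
$$\delta_j\asymp\max_{\alpha\text{ visible},\ 1\le|\alpha|\le j}|\Lambda_\alpha-\Lambda'_\alpha|\lesssim\Delta_j. \tag{A.3}$$

### A.2 A Hellinger bound

**Proposition A.1.** *The laws of one observed batch under $\eta$ and $\eta'$ satisfy $H^2\lesssim\rho^2$.*

*Proof.* For a signed measure $\nu$ and a positive measure $\pi$, put $\chi(\nu\|\pi)=\sum\nu^2/\pi$. This function is jointly convex, decreases when $\pi$ increases, and cannot increase under a common Markov kernel. Its square root is a norm in $\nu$.

Let $Q_0,Q_1$ be the two laws of $X$. Put $\nu=Q_1-Q_0$ and $Q_\tau=Q_0+\tau\nu$. Let $\mathcal K$ be the kernel from $S$ to the observation. Differentiating $(\mathcal KQ_\tau^{*m})^{1/2}$ in $\tau\in[0,1]$ gives
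$$H^2\le\frac{m^2}4\sup_\tau I_\tau,\qquad I_\tau=\chi\big(\mathcal K(\nu*Q_\tau^{*(m-1)})\,\big\|\,\mathcal KQ_\tau^{*m}\big).$$
It suffices to prove
$$I_\tau\lesssim\sum_{j=1}^D(N/m^2)^j\delta_j^2. \tag{A.4}$$

**Case 1: $n\le Dm$.** Let $T\sim Q_\tau^{*(m-1)}$ and $v_i=(T_i+1)(m_i-T_i-1)\ge m$. Convexity and $Q_\tau(0)\ge\epsilon^A$ give
$$I_\tau\le\epsilon^{-A}\,\mathbb E\,\chi\Big(\sum_x\nu(x)\mathcal K_{T+x}\,\Big\|\,\mathcal K_T\Big).$$
By the binomial theorem,
$$\sum_z\frac{\mathcal K_{T+x}(z)\mathcal K_{T+y}(z)}{\mathcal K_T(z)}=\prod_i\Big(1+\frac{x_iy_i}{v_i}\Big)^n.$$
Put $\xi=\max_in/v_i\le n/m\le D$. The quantity inside the expectation equals
$$\sum_{\alpha\text{ visible}}\Big(\sum_x\nu(x)x^\alpha\Big)^2\prod_i\binom n{\alpha_i}v_i^{-\alpha_i}\ \le\ \sum_{j\ge1}\frac{(L\xi)^j}{j!}\delta_j^2\ \lesssim\ \sum_{j=1}^D\xi^j\delta_j^2,$$
where the last step uses (A.1). By Hoeffding's inequality, all $v_i\gtrsim m^2$ outside an event of probability $O(e^{-cm})$. On that event we use $\xi\le n/m$. Thus $\mathbb E\xi^j\lesssim(n/m^2)^j$ for $j\le D$. Since $n\le DN$, (A.4) follows.

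**Case 2: $n>Dm$.** Now $N=m$, all indices of order at most $D$ are visible, and interpolation gives $\|\nu\|_1\lesssim\delta_D$. We may drop $\mathcal K$. Let $U$ be the law of $X$ when every $q_a=1/2$. We first show that
$$\chi(\nu*U^{*(l-1)}\|U^{*l})\lesssim\sum_{j=1}^Dl^{-j}\delta_j^2\qquad(l\ge1). \tag{A.5}$$

*A polynomial representation.* Write $\widehat\nu(t)=\sum_x\nu(x)e^{\langle t,x\rangle}$, $y_a=e^{\langle t,c_a\rangle}$, and $u_a=(y_a-1)/(y_a+1)$. We have
$$1-v+vy_a=\tfrac12(1+y_a)\big(1+(2v-1)u_a\big).$$
Taking $v\in\{0,1\}$ shows that $\widehat\mu/\widehat U$ is a polynomial in $u$ for every point mass $\mu$ on the support of $U$.

Fix a basis $\{c_a:a\in\mathcal B\}$ of the column space. For $a\notin\mathcal B$, there is an integer relation $\sum_iz_ic_i=0$, supported on $\mathcal B\cup\{a\}$, with $z_a\ne0$. The identity $\prod_iy_i^{z_i}=1$ becomes
$$\prod_i(1+\operatorname{sgn}(z_i)u_i)^{|z_i|}=\prod_i(1-\operatorname{sgn}(z_i)u_i)^{|z_i|}.$$
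So $u_a$ equals a linear form in $u_{\mathcal B}$ plus a polynomial in $u$ whose terms have degree at least two. Substitute these identities in degrees $1,\dots,D$ in turn. Each point mass then has a representation whose terms of degree at most $D$ involve only $u_{\mathcal B}$.

Extending linearly gives such a representation $\widehat\nu/\widehat U=\sum_\beta p_\beta u^\beta$. Its degree is at most a constant $l_0$, and all $|p_\beta|\lesssim\|\nu\|_1\lesssim\delta_D$.

Near $t=0$, the variables $u_{\mathcal B}$ are analytic coordinates on the column space. The $p_\beta$ with $|\beta|\le D$ are the Taylor coefficients of $\widehat\nu/\widehat U$ in these coordinates. Each is a fixed linear combination of moments of $\nu$ of order at most $|\beta|$. Therefore $p_0=0$ and
$$|p_\beta|\lesssim\delta_{\min\{|\beta|,D\}}. \tag{A.6}$$

*The size of each term.* Let $\varsigma_1,\dots,\varsigma_l$ be independent fair signs, of which $V$ are positive. For $i\le l$, consider the signed measure with generating function $(\frac{y-1}2)^i(\frac{1+y}2)^{l-i}$. Its density with respect to $\operatorname{Bin}(l,1/2)$ is $\mathbb E[\varsigma_1\cdots\varsigma_i\mid V]$. This is the average of $\binom li$ orthonormal products, so its second moment is $\binom li^{-1}$.

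Take the product of these measures over sources, with $i=\beta_a$, and push it forward by $C$. The result has transform $u^\beta\widehat U^l$. For $l\ge l_0$, its $\chi$-value relative to $U^{*l}$ is at most $\prod_a\binom l{\beta_a}^{-1}\lesssim l^{-|\beta|}$. Together with (A.6) and the triangle inequality, this proves (A.5) for $l\ge l_0$. For $l<l_0$, the left side of (A.5) is at most $\chi(\nu\|U)\lesssim\delta_D^2$.

*Extracting fair coins.* We have $Q_\tau\ge\gamma U$ with $\gamma=\epsilon^A$. So $Q_\tau$ is a mixture giving weight $\gamma$ to $U$, and $Q_\tau^{*m}\ge\gamma\,U*Q_\tau^{*(m-1)}$. Condition on the number $G\sim\operatorname{Bin}(m-1,\gamma)$ of summands drawn from $U$. Convexity and data processing give
$$I_\tau\le\gamma^{-1}\,\mathbb E\,\chi(\nu*U^{*G}\|U^{*(G+1)}).$$
Now (A.5) and $\mathbb E(G+1)^{-j}\lesssim m^{-j}$ prove (A.4). □

## B Proof of Theorem 1

### B.1 A two-point bound

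The standard two-point argument bounds the risk below by $h^2/16$ times the squared Hellinger affinity of the two experiments (Tsybakov, 2009, Chapter 2). Affinities multiply over independent observations, and $1-H^2/2\ge e^{-H^2}$ when $H^2\le1$. One unbiased label has $H^2\le\min\{1,6h^2\}$. Proposition A.1 therefore gives constants $c_0,K>0$ such that
$$\mathcal R\ge\frac{h^2}{16}\exp\{-K(R\rho^2+kh^2)\}\qquad\text{for every pair with }\rho\le c_0. \tag{B.1}$$

### B.2 An estimator

**Lemma B.1.** *For visible $\alpha$ with $1\le|\alpha|=j\le D$, there is an unbiased estimator of $\Lambda_\alpha$ that uses $j$ batches and has variance $O(1/w_j)$.*

*Proof.* For $j=1$, use $(m_iZ_i/n-1)/m$, or $S_i/m$ when $n=\infty$.

For $j\ge2$, we use the formula of Good (1975). Let $\omega$ be a primitive $j$th root of unity, and let $P^{(1)},\dots,P^{(j)}$ be the fitted vectors of $j$ batches. The cumulants of $\sum_r\omega^rP^{(r)}$ vanish below order $j$. At order $j$, they are $j$ times those of $P$. Hence
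$$\Phi=\frac1j\operatorname{Re}\Big(\sum_r\omega^rP^{(r)}\Big)^\alpha\qquad\text{has}\qquad\mathbb E\Phi=m\Lambda_\alpha\prod_im_i^{-\alpha_i}.$$
Since $\sum_r\omega^r=0$, the polynomial $\Phi$ is homogeneous of degree $j$ in the centered variables $P_i^{(r)}-\bar p_i$, where $\bar p=\mathbb EP$.

For finite $n$, expand $\Phi$ into monomials. Replace each power $(P_i^{(r)})^l$ by $\binom{Z_i^{(r)}}l/\binom nl$, which is possible because $l\le\alpha_i\le n$. This linear substitution preserves the conditional expectation. It sends $(P_i-\bar p_i)^l$ to the U-statistic of the synthetic labels $\widetilde Y_u$ with kernel $\prod_{u\le l}(\widetilde Y_u-\bar p_i)$. Expanding this kernel around $P_i$ gives orthogonal terms, so the conditional second moment of the U-statistic is
$$\sum_{u=0}^l\binom lu^2\binom nu^{-1}\big(P_i(1-P_i)\big)^u(P_i-\bar p_i)^{2(l-u)}\lesssim\big((P_i-\bar p_i)^2+n^{-1}\big)^l.$$

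Students are conditionally independent, and $\mathbb E|P_i-\bar p_i|^{2j}\lesssim m^{-j}$. By Hölder's inequality, the resulting statistic has second moment $O(N^{-j})$. The same holds for $\Phi$ when $n=\infty$. Multiplying by $m^{-1}\prod_im_i^{\alpha_i}\asymp m^{j-1}$ proves the lemma. □

**Lemma B.2.** *There is $c>0$ such that $\mathcal R\lesssim\Psi(cR,ck)+(R+k)^{-1}$.*

*Proof.* Fix $\alpha$ as in Lemma B.1. The batches give $R_0=\lfloor R/D\rfloor$ independent unbiased estimates with a known variance bound $v\asymp1/w_{|\alpha|}$. We combine them by the interval method of Devroye et al. (2016).

For $1\le l\le R_0$, take the median of $l$ block means, each using $\lfloor R_0/l\rfloor$ estimates. Let $\mathcal I_l$ be the closed interval of radius $8\sqrt{vl/R_0}$ around it. Each block mean is farther than this radius from $\Lambda_\alpha$ with probability at most $1/32$. So $\mathcal I_l$ misses $\Lambda_\alpha$ with probability at most $2^l32^{-l/2}\le e^{-l}$.

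Choose $\widehat\Lambda_\alpha\in\bigcap_{i\ge l}\mathcal I_i$ for the least $l$ at which this intersection is nonempty. If $R_0=0$, choose zero. For each $l\le R_0$, both $\widehat\Lambda_\alpha$ and $\Lambda_\alpha$ lie in $\mathcal I_l$ with probability at least $1-2e^{-l}$. For $l>R_0$, we have $R\le Dl$. Thus, for a constant $K$ and all integers $l\ge1$,
$$\Pr\Big(R\min\{1,w_{|\alpha|}(\widehat\Lambda_\alpha-\Lambda_\alpha)^2\}>Kl\Big)\le2e^{-l}. \tag{B.2}$$

Let $\bar Y$ be the mean of the unbiased labels. Choose $\widehat\eta$ to minimize, over the compact parameter set,
$$\mathcal E(\eta)=R\sum_\alpha\min\{1,w_{|\alpha|}(\widehat\Lambda_\alpha-\Lambda_\alpha(\eta))^2\}+k(\bar Y-\theta)^2 .$$
The sum runs over the indices of Lemma B.1, and the last term is omitted if $k=0$.

Evaluate $h$ and $\rho$ at $\widehat\eta$ and the true $\eta$. By (A.3), the monotonicity of $w_j$, and the triangle inequality,
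$$T:=R\min\{1,\rho^2\}+kh^2\lesssim\mathcal E(\widehat\eta)+\mathcal E(\eta)\le2\mathcal E(\eta).$$
By (B.2) and Hoeffding's inequality, $\mathbb Ee^{cT}\lesssim1$ for some $c\in(0,1]$. Separating the cases $\rho\le1$ and $\rho>1$ gives
$$h^2e^{-cT}\le\Psi(cR,ck)+e^{-cR}\sup_{0\le x\le1}xe^{-ckx}.$$
The last term is $O((R+k)^{-1})$. Multiply by $e^{cT}$ and take expectations. □

### B.3 Completing the proof

**Parts (b) and (c) when $\kappa_s>0$.** As in Anonymous (2026), project $W(q-q')$ away from the columns of the sources biased in either setting. This gives $h\lesssim\|W(q-q')\|\asymp\delta_1$. Hence $d_n=1$ and $\rho^2\gtrsim Nh^2$.

Fitting $Cq$ to the averaged first-order estimates of Lemma B.1 has risk $O(1/(RN))$. The label mean has risk $O(1/k)$. Conversely, two settings with $b=b'=0$ have $\rho^2\lesssim Nh^2$. Take $h$ to be a small multiple of $(RN+k)^{-1/2}$ and apply (B.1). We obtain $\mathcal R\asymp(RN+k)^{-1}\asymp\Psi(R,k)$. Since $\Psi$ is nonincreasing, (b) follows.

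**Parts (b) and (c) when $\kappa_s=0$.** We use the pair from Appendix D.7 of Anonymous (2026). Write $\mathbf 1=W(v^0+v^1)$ with $s$-sparse $v^0,v^1$. For small $h$, take
$$\theta=\tfrac12,\quad q=\tfrac12\mathbf 1+hv^0,\qquad\theta'=\tfrac12+h,\quad q'=\theta'\mathbf 1-hv^1 .$$
Then $\delta_1=0$, so $d_n>1$. Since $\lambda_2(\frac12+x)=\frac14-x^2$, we have $\delta_2\lesssim h^2$. Also $\delta_D\lesssim h$. Hence
$$\rho^2\lesssim w_2h^4+w_3h^2. \tag{B.3}$$
Taking $h^2$ to be a small multiple of $(1+k+\sqrt{Rw_2}+Rw_3)^{-1}$ in (B.1) proves (c). The same choice shows that both $\mathcal R$ and $\Psi(R,k)$ are $\gtrsim(R+k)^{-1}$.

The remainder in Lemma B.2 can therefore be absorbed, which gives the upper bound in (b). For the lower bound, (B.1) handles pairs with $\rho\le c_0$. The other pairs contribute at most $e^{-c_0^2R}\sup_{0\le x\le1}xe^{-kx}\lesssim(R+k)^{-1}\lesssim\mathcal R$.

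**Part (a).** The functions $\delta_1,\dots,\delta_D$ and the order $d=d_n$ depend on $n$ only through $\min\{n,D\}$. By splitting the sequence, we may assume that this value is constant.

Suppose $k+Rw_d\to\infty$. If $d=\infty$, the label mean is consistent. Otherwise, for each $h_0>0$, compactness bounds $\delta_d$ away from zero on pairs with $h\ge h_0$. Part (b) gives $\mathcal R\lesssim h_0^2+\exp\{-c(h_0)(Rw_d+k)\}$, so $\mathcal R\to0$.

Suppose instead that $k+Rw_d$ is bounded along a subsequence. If $d=1$, apply (c). If $d>1$, there is a fixed pair with $h>0$ and $\delta_j=0$ for all $j<d$. For this pair $\rho^2\lesssim w_d$, so (b) bounds the risk away from zero. □

We record a consequence of (b). Let $F(h)=\sum_ia_ih^{2j_i}$ have a fixed number of terms and fixed exponents $j_i\ge1$. The coefficients $a_i\ge0$ may depend on the budgets. Put $M=\sum_i(Ra_i)^{1/j_i}$.

**Lemma B.3.** *If $\rho^2\gtrsim F(h)$ for all pairs, then $\mathcal R\lesssim(1+k+M)^{-1}$. If every $h$ below a fixed positive constant is attained by a pair with $\rho^2\lesssim F(h)$, then $\mathcal R\gtrsim(1+k+M)^{-1}$.*

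*Proof.* For the first claim, use $h\le1$ and apply $\sup_hh^2e^{-ah^{2j}}\lesssim a^{-1/j}$ to each term of the exponent. For the second, take $h^2$ to be a small multiple of $(1+k+M)^{-1}$. □

## C Proof That $s+2$ Moments Suffice

### C.1 Three lemmas

Let $e_i$ be the $i$th elementary symmetric polynomial. We use the following consequence of Tao (2023, Theorem 1.1), which goes back to Gopalan & Yehudayoff (2014). For $y\in\mathbb R^g$ and $1\le j<i\le g$,
$$|e_i(y)|^{1/i}\le K_g\max\big\{|e_j(y)|^{1/j},\ |e_{j+1}(y)|^{1/(j+1)}\big\}. \tag{C.1}$$
Write $f_x(z)=\prod_a(z-x_a)$.

**Lemma C.1** (Rigidity of real roots)**.** *Let $x,y\in[0,1]^g$, and suppose that at most $t$ coordinates of $x$ differ from $\theta\in[0,1]$. Let $\gamma$ be the largest difference between the first $t+2$ power sums of $x$ and $y$. With constants depending only on $g$ and $t$:*

*(a) Expanded in powers of $z-\theta$, the polynomial $f_x-f_y$ has coefficients $O(\gamma)$. Those of degree below $g-t-2$ are $O(\gamma^{1+1/(t+2)})$.*

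*(b) At least $g-t$ coordinates of $y$ lie within $O(\gamma^{1/(t+2)})$ of $\theta$.*

*Proof.* Subtract $\theta$ from all coordinates, and put $\zeta=\gamma^{1/(t+2)}=O(1)$. Newton's identities give $|e_i(x)-e_i(y)|\lesssim\gamma$ for $i\le t+2$. Also $e_i(x)=0$ for $i>t$. Applying (C.1) with $j=t+1$ yields $|e_i(y)|\lesssim\zeta^i$ for all $i>t$. This proves (a), and it proves (b) when $\zeta=0$.

For $\zeta>0$, the polynomial $f_{y/\zeta}$ has bounded coefficients in degrees below $g-t$. Suppose that, along a sequence, its $(g-t)$th smallest root modulus diverges. Then its largest coefficient diverges in modulus. Divide by this coefficient and pass to a convergent subsequence. The limit is a nonzero polynomial divisible by $z^{g-t}$. By Hurwitz's theorem, $g-t$ roots tend to zero, which is a contradiction. □

**Lemma C.2** (Kahle, 2010)**.** *Let $f$ be a nonzero real function on $\{0,1\}^L\setminus\{0\}$. Suppose $\sum_cf(c)\prod_{i\in F}c_i=0$ whenever $1\le|F|<r$. Then $f$ is positive at $2^{r-1}-1$ or more points, negative at $2^{r-1}-1$ or more points, and nonzero at $2^r-1$ or more points.*

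*Proof.* Define $f(0)$ so that $f$ sums to zero. Then $f$ annihilates all polynomials of degree below $r$. We show that each sign occurs at least $2^{r-1}$ times. This is clear for $r=1$. For $r\ge2$, choose a coordinate $i$ separating two support points. The functions $c_if$ and $(1-c_i)f$ are nonzero, have disjoint supports, and annihilate polynomials of degree below $r-1$. Induction gives the count. Removing the origin loses at most one point. □

The next lemma compensates for missing low-order cumulants. Its last step is the positivity argument from Gaussian quadrature. Let $p_i=\lambda_{i+1}'=\lambda_{i+2}/\lambda_2$, a polynomial of degree exactly $i$.

**Lemma C.3.** *Let $0\le l\le t$. Let $\mu$ be a linear functional on polynomials with $\mu(p_i)=0$ for $l\le i\le t$.*

*(a) There is a polynomial $\pi$ of degree below $l$ (so $\pi=0$ if $l=0$) such that*
$$\mu(p)=\int_0^1p(v)\,\pi(\operatorname{logit}v)\,dv\qquad\text{whenever }\deg p\le t.$$

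*(b) Suppose $l\ge1$ and $\mu$ vanishes on all multiples of a nonzero polynomial $\Pi\ge0$ with $\deg\Pi+l-1\le t$. Then $\mu=0$.*

*Proof.* Let $\sigma$ be the logistic function. The recursion for $\lambda_j$ gives $\lambda_{i+1}(\sigma(x))=\sigma^{(i)}(x)$. Substitution and integration by parts yield
$$\int_0^1p_i(v)\pi(\operatorname{logit}v)\,dv=(-1)^i\int_{\mathbb R}\sigma'(x)\pi^{(i)}(x)\,dx .$$
This vanishes for $i\ge l$. Matching it to $\mu(p_i)$ for $i<l$ is an invertible triangular system in the coefficients of $\pi$. This proves (a).

For (b), choose a nonzero $p$ of degree below $l$ with $p(v)\pi(\operatorname{logit}v)\ge0$ on $(0,1)$. This is possible because $\pi$ has fewer than $l$ sign changes. Then $\mu(\Pi p)=0$ forces $\pi=0$. So $\mu$ vanishes in degrees at most $t$, and division by $\Pi$ shows that $\mu=0$. □

### C.2 Stability of the group rates

**Proposition C.4.** *If $n\ge s+2$, then $\Delta_D\lesssim\delta_{s+2}$ for all pairs.*

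*Proof.* Suppose not. Take a sequence of pairs with $\Delta:=\Delta_D>0$ and $\delta_{s+2}/\Delta\to0$. Pass to a subsequence along which both sets of biased sources are fixed and all parameters converge. Stars denote limits.

Since $D\ge A$, Newton's identities show that each group power sum differs by $O(\Delta)$. After a diagonal extraction, the limits
$$\nu_c(\phi)=\lim\Delta^{-1}\sum_{a\in G_c}\big(\phi(q_a)-\phi(q'_a)\big)$$
exist for all polynomials $\phi$, and some $\nu_c$ is nonzero.

For a nonempty set $F$ of models, put $\nu^F=\sum_c\nu_c\prod_{i\in F}c_i$. By (A.2) and (A.3),
$$\nu^F(\lambda_j)=0\qquad\text{for }|F|\le j\le s+2. \tag{C.2}$$
Over the sources of any one model, the first $s+2$ power sums differ by $O(\delta_{s+2})$. By Lemma C.1(a), the same holds for every fixed power sum. Hence $\nu^F=0$ when $|F|=1$.

Let $F$ be a smallest nonempty set with $\nu^F\ne0$, and put $r=|F|\ge2$. Such a set exists: take the support of a column that is maximal among those with $\nu_c\neq0$. By minimality, Lemma C.2 applies to each function $c\mapsto\nu_c(\phi)$ that is not identically zero. Here we extend the function by zero off the columns of $C$.

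**Case 1: $\Delta$ has a positive limit.** Each $\nu_c$ is then a signed measure of total mass zero, with finitely many atoms in $(0,1)$. Call $v$ *active* if it is an atom of some $\nu_c$. Let $E\ge2$ be the number of active values.

By interpolation, $c\mapsto\nu_c(\{v\})$ has the form $c\mapsto\nu_c(\phi)$. For active $v$, it is therefore positive on at least $2^{r-1}-1$ groups. Each of these groups contains a source with $q^*_a=v$, and this source is biased unless $v=\theta^*$. Thus
$$s\ge(E-1)(2^{r-1}-1). \tag{C.3}$$

Put $\mu(p)=\nu^F(\lambda_2p)$. This measure has at most $E$ atoms, and it has atoms of both signs. By (C.2), Lemma C.3 applies with $l=r-2$ and $t=s$. Each value of $r$ leads to a contradiction.

- If $r=2$, then $\mu$ annihilates all polynomials of degree at most $s$, and $s\ge E-1$. Interpolation gives $\mu=0$.
- If $r=3$, then $\pi$ is constant. After changing the sign of $\mu$, assume $\pi\ge0$. Let $p=\prod(z-v)^2$, with the product over the positive atoms. Then $\deg p\le2(E-1)\le s$, so $\mu(p)\ge0$. But the negative atoms give $\mu(p)<0$.
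- If $r\ge4$, then (C.3) gives $s\ge(E-1)(r+1)\ge2E+r-3$. Lemma C.3(b), with $\Pi=\prod_{v\text{ active}}(z-v)^2$, gives $\mu=0$.

**Case 2: $\Delta\to0$.** Let $f_c$ and $\widetilde f_c$ be the monic polynomials whose roots are the rates in $G_c$ under the two settings. They have a common limit $f_c^*$. Along a further subsequence, $(f_c-\widetilde f_c)/\Delta$ converges to a polynomial $\psi_c$. The argument principle and integration by parts on $|z|=2$ give
$$\nu_c(\phi)=-\lim\frac1{2\pi\mathrm i\,\Delta}\oint\phi'\log\frac{f_c}{\widetilde f_c}\,dz=-\frac1{2\pi\mathrm i}\oint\phi'\,\frac{\psi_c}{f_c^*}\,dz .$$
Let $o_c(v)\ge0$ be the order of the pole of $\psi_c/f_c^*$ at $v$. Taking residues,
$$\nu_c(\phi)=\sum_v\sum_{i=1}^{o_c(v)}\beta_{v,i}(c)\,\phi^{(i)}(v), \tag{C.4}$$
with a nonzero top coefficient at each pole. Set $\beta_{v,i}(c)=0$ for $i>o_c(v)$.

*Bounding the pole orders.* Let $t_c$ be the number of sources in $G_c$ that are biased under $\eta$. Let $t_c(v)$ count those among them with $q_a^*=v$. For $v\ne\theta^*$, we have $o_c(v)\le t_c(v)$. At $\theta^*$, the polynomial $f_c^*$ vanishes to order $g_c-t_c+t_c(\theta^*)$. By Lemma C.1(a) with $\gamma\lesssim\Delta$, the polynomial $\psi_c$ vanishes there to order at least $g_c-t_c-2$. So $o_c(\theta^*)\le t_c(\theta^*)+2$.

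Put
$$o(v)=\max_co_c(v),\qquad E=\big(o(\theta^*)-2\big)_++\sum_{v\ne\theta^*}o(v).$$
By Hermite interpolation, $\beta_{v,o(v)}$ has the form $c\mapsto\nu_c(\phi)$ whenever $o(v)\ge1$. Lemma C.2 shows that at least $2^r-1$ groups attain the order $o(v)$. Counting biased sources gives
$$s\ge(2^r-1)E. \tag{C.5}$$

*Bounding $r$.* Choose $\phi$ with $\nu^F(\phi)\ne0$. On groups with no biased source in either setting, $\nu_c(\phi)/g_c$ takes a common value. So one of the two signs occurs on at most $2s$ groups. Lemma C.2 gives $2s\ge2^{r-1}-1$. As $s$ is an integer, $s\ge2^{r-2}\ge r-1$.

Using this bound when $E=0$, and (C.5) with $2^r\ge r+2$ when $E\ge1$, we obtain
$$2E+r\le s+1. \tag{C.6}$$

*The contradiction.* Define $\mu$ by $\mu(\phi')=\nu^F(\phi)$. By (C.2), Lemma C.3 applies with $l=r-1$ and $t=s+1$. By (C.4), $\mu$ vanishes on all multiples of
$$\Pi=\prod_v(z-v)^{2\lceil o(v)/2\rceil},\qquad\deg\Pi\le2E+2 .$$
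Inequality (C.6) gives $\deg\Pi+l-1\le t$. Hence $\mu=0$, which contradicts $\nu^F\ne0$. □

### C.3 Proof of Theorem 2(a,b)

If $A\le2s$, give $\lceil A/2\rceil$ sources the rate $\frac12$ and the others the rate $\frac12+h$. For small $h$, this vector is admissible with both $\theta=\frac12$ and $\theta'=\frac12+h$. Thus $d_n=\infty$, and Lemma B.3 with $F=0$ gives the risk.

If $A>2s$ and $n\ge s+2$, then (A.3) and Proposition C.4 give $\delta_D\lesssim\Delta_D\lesssim\delta_{s+2}$. When $\delta_{s+2}=0$, the vectors $q$ and $q'$ are permutations of each other. Their strict-majority values $\theta$ and $\theta'$ then agree, so $d_n\le s+2$. All indices of order at most $s+2$ are visible, so $d_n=d_\infty$. □

## D Proofs of the Explicit Rates

Throughout this appendix, except in the final remark, $A>2s$. In particular, $\ell\le s+2\le D$.

### D.1 Matching power sums

**Lemma D.1.** *For all integers $u,t\ge1$, there are $x,y\in\mathbb R^t$ such that $(0,\dots,0,x)$ and $(1,\dots,1,y)$, each of length $u+t$, have the same first $t+1$ power sums.*

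*Proof.* Put $f=z^uf_x$ and $\widetilde f=(z-1)^uf_y$. The claim is equivalent to $\deg(f-\widetilde f)\le u-2$. We prove it by induction on $t$, adding the requirement that $x$ and $y$ together contain at least $t+1$ distinct values. For $t=1$, take $x=(1+u)/2$ and $y=(1-u)/2$.

Given a solution for $t$, consider
$$(1-\tau z)f-(\gamma-\tau z)\widetilde f,$$
which has degree at most $u+t$. Require its coefficients in degrees $u-1,\dots,u+t$ to vanish. These are $t+2$ equations in $(x,y,\gamma)$. At $\tau=0$, they are solved by the given $x,y$ and $\gamma=1$.

Their Jacobian at this solution has full row rank. The top equation is $1-\gamma=0$. In the other equations, the derivative in $(x,y)$ is an invertible matrix times the derivative of the power-sum differences. That matrix is the Jacobian of Newton's identities, which is the same for $f$ and $\widetilde f$ because their first $t+1$ power sums agree. The power-sum derivative has columns $\pm(1,2v,\dots,(t+1)v^t)$ for at least $t+1$ distinct values $v$, so its rank is $t+1$.

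The implicit function theorem gives nearby solutions for small $\tau\ne0$. For these, $(z-1/\tau)f-(z-\gamma/\tau)\widetilde f$ has degree at most $u-2$. Append $1/\tau$ to $x$ and $\gamma/\tau$ to $y$. For small $\tau$, the old distinct values remain distinct and $1/\tau$ is new. □

### D.2 The group index

**Lemma D.2.** *(a) Every pair has $\Delta_\ell\gtrsim h^\ell$. (b) For every small $h$, some pair has $\Delta_{\ell-1}=0$ and $\Delta_D\lesssim h^\ell$.*

*Proof.* (a) Let $t_c,t'_c$ count the biased sources of $G_c$ in the two settings. By the maximality of $\ell$, some group has $t_c+t'_c<\min\{g_c,\varphi_{\ell+1}\}$.

If $\ell=1$, this group has no biased source, so $\Delta_1\ge h$. If $\ell\ge2$, then $t_c+t_c'\le2\ell-3$, and by symmetry we may assume $t_c\le\ell-2$. Lemma C.1(b) places $g_c-t_c>t'_c$ of the rates $q'_a$ within $O(\Delta_\ell^{1/(t_c+2)})$ of $\theta$. One of them equals $\theta'$. Hence $\Delta_\ell\gtrsim h^{t_c+2}\ge h^\ell$.

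(b) We construct $x,y\in\mathbb R^A$ with $\|x\|_0\le s$ and $\|y-\mathbf 1\|_0\le s$ whose group power sums agree below order $\ell$. Start from $x=\mathbf 0$ and $y=\mathbf 1$, which suffices for $\ell=1$.

If $\ell=2$, there are at most $2s$ groups. In each group, either change one entry of $x$ to $g_c$ or change one entry of $y$ to $1-g_c$. Use each option at most $s$ times.

If $\ell\ge3$, put $t=\ell-2$. Apply Lemma D.1 to each group with $g_c>2t$, and let $A_1$ be the number of these groups. For each of the $A_2$ remaining sources, set $x_a=y_a\in\{0,1\}$, using the two values as evenly as possible. The definition of $\ell$ gives $2tA_1+A_2\le2s$. So each vector changes in at most $tA_1+\lceil A_2/2\rceil\le s$ places.

Finally, take $q=\frac12\mathbf 1+hx$ and $q'=\frac12\mathbf 1+hy$, with $\theta=\frac12$ and $\theta'=\frac12+h$. These are admissible for small $h$, and the binomial theorem gives both claims. □

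### D.3 Proof of Theorems 3 and 2(c)

**The general bounds.** By (A.3), the pair in Lemma D.2(b) has $\rho^2\lesssim w_\ell h^{2\ell}$. By Proposition C.4 and Lemma D.2(a), every pair has $\rho^2\ge w_{s+2}\delta_{s+2}^2\gtrsim w_{s+2}h^{2\ell}$. Lemma B.3 gives (1).

**Independent distinct columns.** For each $j\ge1$, the tensors $c^{\otimes j}$ of the distinct columns are linearly independent. So (A.2) determines $\sum_{a\in G_c}\lambda_j(q_a)$ linearly from the cumulants of order $j$. Hence $\delta_j\asymp\Delta_j$ for $j\le s+2$. Lemma D.2 gives $d_n=\ell$ and $\rho^2\gtrsim w_\ell h^{2\ell}$. This proves the first row of Table 1.

**Theorem 2(c).** For $1\le j\le s+2$, take one model with $2s+1$ sources. Add $2s-\varphi_j$ models, each using a single new source. The distinct columns are independent and $\ell=j$. A single model with more than $2s$ sources has $\ell=s+2$. If $n\le s+1$, all its visible moments have order below $\ell$, so Lemma D.2(b) gives $d_n=\infty$.

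**Independent matrices $c_ac_a^\top$.** Put $x=q-\frac12\mathbf 1$ and $t=\theta-\frac12$, and define $x',t'$ likewise. Then $\lambda_2(q_a)=\frac14-x_a^2$ and $\lambda_3(q_a)=-2x_a\lambda_2(q_a)$. The tensors $c_a^{\otimes3}$ are also independent, since their entries include those of $c_ac_a^\top$. With squares taken coordinatewise, (A.2) and (A.3) give
$$\delta_2\asymp\|C(x-x')\|+\|x^2-x'^2\|,\qquad\delta_3\gtrsim\|x-x'\|\ge h. \tag{D.1}$$
The last inequality holds because some source is unbiased in both settings. In particular, $d_n\le3$.

Suppose $y$ is a reflection. For small $t$, put $t'=-t$. Set $x_a=-x_a'=ty_a$ where $y_a\ne0$. Set $x_a=x_a'=\pm t$ where $y_a=0$, using the two signs as evenly as possible. Each setting has at most $s$ biased sources. Moreover, $x-x'=2ty$ and $x^2=x'^2$. So $\delta_2=0$ and $\rho^2\lesssim w_3h^2$. Together with (D.1) and Lemma B.3, this proves the third row.

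Conversely, suppose a pair has $\delta_2=0$ and $h>0$. Then $x'_a=\pm x_a$ for all $a$. A source unbiased in both settings gives $t'=-t\ne0$. The vector $y=(x-x')/(2t)$ lies in the kernel of $C$. It equals $1$ at sources unbiased in both settings, and it lies in $\{0,1\}$ at sources unbiased in at least one. Hence it is a reflection.

Now assume that there is no reflection and $\kappa_s=0$, so that $d_n=2$. Fix two bias supports $T,T'$ and signs $\varsigma_a$. On the linear space of tuples $(t,t',x,x')$ with $x_a=t$ off $T$ and $x'_a=t'$ off $T'$, consider the linear map
$$(t,t',x,x')\mapsto\big(C(x-x'),\ (x'_a-\varsigma_ax_a)_a\big).$$
A small multiple of any kernel element is an admissible pair with $\delta_2=0$, so it has $t=t'$. Consequently, $|t-t'|$ is bounded by a constant times the norm of the image.

For any admissible pair, choose the signs so that $|x'_a-\varsigma_ax_a|^2\le|x_a^2-x_a'^2|$. There are finitely many supports and signs, so $h\lesssim\delta_2+\sqrt{\delta_2}\lesssim\sqrt{\delta_2}$. With (D.1), this gives $\rho^2\gtrsim w_2h^4+w_3h^2$. The pair in (B.3) attains this order, and Lemma B.3 proves the second row. □

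**Remark** (One positively biased source)**.** Consider one model with $J\ge2$ sources. Anonymous (2026) uses the pair $q=(\frac12+(J-1)h,\frac12-h,\dots,\frac12-h)$ and $q'=\frac12\mathbf 1$. It has $\delta_1=0$ and $\delta_D\lesssim h^2$, so $\rho^2\lesssim w_2h^4$. The two-point bound (B.1) applies to any family containing this pair. For $k=0$, it gives risk
$$\gtrsim\min\{1,(Rw_2)^{-1/2}\}\asymp\min\{1,(1+m/n)/\sqrt R\},$$
which matches their Proposition D.2.
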